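# Competitive Bandwidth Sharing for Real-time Traffic under Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study wireless operators that lend each other timeslots to serve packets with hard deadlines. George and Joseph gave a policy that meets every strictly feasible requirement in the long run under Markov arrivals. We give an online policy whose peak debt, for every arrival sequence and every horizon, is within a constant factor of the best achievable with all arrivals known in advance. With reliable channels this holds deterministically, up to an additive constant. With independent packet losses it holds in expectation, up to a term logarithmic in the horizon. For $N$ clients and a fixed connected graph of sharing agreements with $\mu$ independent cycles, the factor is $O(N^{\mu+2})$. For every such graph, there are networks on which any online policy has factor $\Omega(N^{\max\{2,\lfloor(\mu-2)/3\rfloor\}})$. With reliable channels, the best worst-case factor is therefore $\Theta(N^2)$ for two operators, and $N^{\Theta(m^2)}$ for large $N$ when all pairs among $m$ operators may share.

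## I. Introduction

This paper concerns operators that pool bandwidth to carry real-time traffic. In the model of George and Joseph [1], each client requires a given rate of timely deliveries, and each pair of operators must exchange nearly equal numbers of timeslots. Shortfalls are recorded as *debts*. Theorem 1 of [1] states that a debt-weighted policy is *feasibility optimal*: under stationary Markov arrivals, it meets every strictly feasible requirement in the long run.

Feasibility optimality says little about the service that clients actually see. Suppose that the transmissions of a policy are suppressed in periods $t^3,\dots,t^3+t$ for every $t$. No long-run average changes, yet the clients suffer outages of unbounded length. Debts detect this, because a debt measures the worst shortfall over all windows ending at the present period.

We therefore ask for more. On every arrival sequence, the debts should be comparable to those of the best policy that knows the sequence beforehand. Some loss is unavoidable. If two clients contend for slots and only one of them later gets a chance to catch up, hindsight favors the other, while an online policy must guess. We show that the loss is a constant factor, and that the growth of this factor with the number of clients is governed by the cycles in the graph of sharing agreements.

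### A. Main Contributions

1) We give an online policy with an explicit competitive ratio for peak debt, under arbitrary arrivals and without any feasibility assumption (Theorem 1). For a fixed sharing graph, the ratio and the running time are polynomial in the number of clients. The policy is also feasibility optimal, including on the boundary of the feasible region (Corollary 1).

2) We prove lower bounds for all online policies, including randomized ones, using networks with reliable channels and one slot per period (Theorem 2). For a fixed tree of operators, the worst-case bounds match up to a constant factor. For every fixed connected graph, they determine the exponent of $N$ up to an absolute constant factor, which tends to 3 as $\mu$ grows.

### B. Organization of the paper

Section II reviews earlier work, and Section III sets up the model. The policy and its guarantee appear in Section IV, and the lower bounds in Section V. Section VI lists open questions. All proofs are in the Appendix.

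## II. Related Work

**On bandwidth sharing for real-time traffic:** The model and the debts used here come from [1], which builds on the timely-throughput framework of [2]. Later papers treat video quality [3] and semi-static sharing [4], with long-run guarantees under stochastic arrivals.

**On finite-time bounds for debts and queues:** Pathwise debt fluctuations at one access point are studied in [5]. For a fixed set of service vectors, [6] bounds the distance from max-weight queues to their fluid model by a constant times the arrival fluctuations, and [7] gives sharp bounds on queue peaks under a condition on mean arrivals. In the sharing model, the set of service vectors itself changes with the arrivals. Meeting time-average constraints without strict feasibility is possible by standard drift arguments [8], so Corollary 1 serves mainly to show that our guarantee contains that of [1].

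**On adversarial networks:** This is the closest work. Bounded queues at full load were proved for single-receiver routing [9] and for load balancing [10], and max-weight at critical load is studied in [11]. Thus it is known in other models that an online policy can stay bounded whenever an offline one does. Against adversaries constrained over windows, max-weight queues can be exponential in the number of users [12], whereas tracking policies have polynomial bounds in terms of the window length [13]. The additive gap to an oracle is bounded as a function of the horizon in [14]. We know of no earlier competitive bounds for the sharing model, or of bounds governed by the number of cycles.

**On the techniques:** Zonotopes appear as invariant sets in Bárány's balancing games [15]. Our use of determinants follows the proximity arguments of Cook et al. [16]. Theorem 2(a) adapts the separation argument for the carpool problem [17]. Standard facts about polyhedra and flows can be found in [18].

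## III. System Model

There are $m\ge2$ operators and $N$ clients. The clients of operator $i$ in region $r$ form a *cell* $\mathcal N_r^i$ of size $N_r^i$. Region $r$ has $N_r\ge1$ clients in total. Time is divided into periods, and each operator owns $T$ slots per period in each region.

**Arrivals:** Client $n$ receives $A_n(k)\in\{0,1\}$ packets at the start of period $k$, and the packet expires when the period ends. The total for a cell is $A_r^i(k)$. The arrival sequence is fixed but arbitrary.

**Scheduling and wireless channel:** The indicator $b_n(k)\le A_n(k)$ records whether the packet is transmitted, which takes one slot. The transmission succeeds if $I_n(k)=1$. The variables $I_n(k)$ are independent Bernoulli with means $P_n\ge P_{\min}>0$. Channels are *reliable* if every $P_n=1$.

**Timely throughput requirement:** Client $n$ has a target $q_n\in[0,1]$. It requires that, for every $\xi>0$, as $K\to\infty$,
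$$\Pr\Big\{\frac1K\sum_{k\le K}b_n(k)I_n(k)\ge q_n-\xi\Big\}\to1. \tag{1}$$

### A. Bandwidth Sharing Model

Operators may share along the edges of a connected simple graph $G$ with edge set $E$. Its number of independent cycles is
$$\mu=|E|-m+1.$$
The model of [1] is the complete graph, for which $\mu=(m-1)(m-2)/2$.

In period $k$, operator $j$ lends $S_r^{j\to i}(k)\in\mathbb Z_{\ge0}$ slots to its neighbor $i$ in region $r$. Write $F^{ij}(k)=\sum_r\big(S_r^{j\to i}(k)-S_r^{i\to j}(k)\big)$. Each edge has a tolerance $\zeta^{ij}=\zeta^{ji}\ge0$ and requires, for every $\xi>0$,
$$\Pr\Big\{\frac1K\Big|\sum_{k\le K}F^{ij}(k)\Big|\le\zeta^{ij}+\xi\Big\}\to1. \tag{2}$$

An *action* is a choice of $(b,S)$ that satisfies, in every cell,
$$\sum_{n\in\mathcal N_r^i}b_n\le\min(A_r^i,T)+\sum_jS_r^{j\to i}, \tag{3}$$
$$\sum_jS_r^{i\to j}\le(T-A_r^i)^+,\qquad \sum_jS_r^{j\to i}\le(A_r^i-T)^+. \tag{4}$$
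These are constraints (3)–(8) of [1], with the own-slot variable set to its largest permitted value. The pair $(q,\zeta)$ is *feasible* if some policy satisfies (1) and (2).

### B. Competitive Policy

The debts of [1] are zero at $k=1$ and evolve as
$$\delta_n(k+1)=\big(\delta_n(k)+q_n-b_n(k)I_n(k)\big)^+,$$
$$\sigma^{i\to j}(k+1)=\big(\sigma^{i\to j}(k)+F^{ij}(k)-\zeta^{ij}\big)^+. \tag{5}$$
To measure all debts in slots, collect the numbers $\delta_n(k)/P_n$ and $\sigma^{i\to j}(k)$ in a vector $x(k)\in\mathbb R^d$, where $d=N+2|E|$. The *peak debt* over $K$ periods is
$$D(K)=\max_{k\le K+1}\|x(k)\|_1 .$$

An *online* policy knows the arrivals up to the current period. A *clairvoyant* policy knows the whole arrival sequence. Both learn the outcome of a transmission only after making it. Let $D^*(K)$ be the infimum of $\mathbb E D(K)$ over clairvoyant policies, which may be tailored to $K$.

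On a network with reliable channels, an online policy is *$\rho$-competitive* if there is a constant $\beta$ such that
$$\mathbb E D(K)\le\rho D^*(K)+\beta$$
for all arrival sequences and all $K$.

## IV. Online Competitive Sharing and Scheduling Policy

Let $e_n$ and $e_{ij}$ be the unit vectors of the coordinates $\delta_n/P_n$ and $\sigma^{i\to j}$. A loan of one slot from $j$ to $i$ is represented by $f_{ji}=e_{ji}-e_{ij}$. The *service vector* of an action is
$$v=\sum_nb_ne_n+\sum_r\sum_{j,i}S_r^{j\to i}f_{ji}.$$
The policy of [1] maximizes $\langle\theta,v\rangle$, where $\theta$ has entries $P_n\delta_n$ and $\sigma^{i\to j}$. We keep this optimization and change only the weights $\theta$.

For a walk $\Pi$ in $G$, let $f(\Pi)$ be the sum of $f_{ji}$ over its steps $j\to i$. An *exchange* is a nonzero vector of one of two kinds:

- $f(\Pi)$, where $\Pi$ is an oriented simple cycle.
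- $f(\Pi)+e_n-e_{n'}$, where $\Pi$ is a simple path from $i'$ to $i$, possibly of length zero, and $n,n'$ are clients of $i,i'$ in a common region. Either or both client terms may be omitted.

Let $\mathcal U$ be the set of exchanges. Let $B$ be the matrix whose columns are the exchanges, together with $w_\ell=1+\sum_{u\in\mathcal U}|u_\ell|$ additional copies of the $\ell$th unit vector for each coordinate $\ell$.

---
**Online Sharing and Scheduling Policy**

In period $k$:

1. Among all solutions of $Ba=x(k)$, take one whose absolute values, listed in nonincreasing order, are lexicographically smallest. Call such a solution *balanced*.
2. Take $\theta$ such that $a_u\langle\theta,u\rangle>0$ for every column $u$ with $a_u\ne0$.
3. Take an action that maximizes $\langle\theta,v\rangle$, and update the debts by (5).

---

Step 1 spreads the debt as evenly as possible over the columns of $B$. Step 2, which is always possible by Lemma 2, gives positive value to each exchange that carries positive debt.

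Step 1 is a lexicographic linear program: it minimizes the sum of the $t$ largest $|a_u|$ for $t=1,2,\dots$ in turn. Step 2 is a linear program, and Step 3 is a minimum-cost circulation problem. For rational data, a period takes time polynomial in $N$, $m$, $2^\mu$ and the encoding length of the debts.

### A. Optimality

Put
$$M=\sum_r(N_r+m)^2,\qquad C=6mM(2d)^\mu .$$
For fixed $G$, we have $C=O(N^{\mu+2})$.

**Theorem 1.** *For all $T$, $q$, $\zeta$, every arrival sequence and every $K\ge1$, the policy satisfies*
$$\mathbb E D(K)\le 2C\,D^*(K)+\frac{20\,C^2N}{P_{\min}}\ln(K+1). \tag{6}$$
*If the channels are reliable, it satisfies*
$$D(K)\le C\,\big(D^*(K)+3N\big). \tag{7}$$

The policy does not need to know $K$, $D^*(K)$ or any arrival statistics. With reliable channels, its debts are bounded whenever some schedule has bounded debts.

The next statement recovers the guarantee of [1] without strict feasibility. In particular, it covers exact reciprocity, $\zeta=0$.

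**Corollary 1.** *Let the arrivals be any stationary process, independent of the channel outcomes. Then the policy satisfies (1) and (2) for every feasible $(q,\zeta)$.*

## V. Performance Limits

The following lower bounds apply to all online policies, including randomized ones.

**Theorem 2.** *Let $G$ be connected, and take $T=1$, reliable channels, $\zeta=0$ and $q_n=1/(N+1)$.*

*(a) On any network whose cells are all nonempty, every $\rho$-competitive online policy has*
$$\rho\ge\frac14\sum_{r,i}\big\lfloor (N_r^i)^2/4\big\rfloor .$$

*(b) Suppose that $\nu=\lfloor(\mu-2)/3\rfloor\ge1$ and $h=\lfloor N/(25m\nu)\rfloor\ge3$. There is a network on $G$, with one region and $N$ clients, on which every $\rho$-competitive online policy has*
$$\rho\ge\frac{h^\nu-2}{64m}.$$

The table gives the resulting bounds on the best competitive ratio, in the worst case over networks with $N$ clients and reliable channels. The graph is fixed and $N\to\infty$.

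| Sharing graph | Lower bound | Upper bound |
|---|---|---|
| Two operators, or any tree | $\Omega(N^2)$ | $O(N^2)$ |
| $\mu$ independent cycles | $\Omega(N^{\max\{2,\lfloor(\mu-2)/3\rfloor\}})$ | $O(N^{\mu+2})$ |
| Complete graph, as in [1] | $N^{m^2/6-O(m)}$ | $O(N^{(m-1)(m-2)/2+2})$ |

For a fixed tree, the match also holds network by network. With the parameters of Theorem 2 and at least two clients per cell, the best ratio is $\Theta\big(\sum_{r,i}(N_r^i)^2\big)$.

## VI. Conclusions

A change of weights strengthens the long-run guarantee of [1] to a comparison with the clairvoyant optimum on every arrival sequence. The worst-case ratio is polynomial in the number of clients, and its degree necessarily grows linearly with the number of independent cycles among the operators.

These are worst-case results, and $C$ is large even for moderate networks. The exact degree for graphs with cycles remains open. We have also not determined the competitive ratio of the original weights of [1].

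## Appendix

### A. Proof of Theorem 1

Fix a spanning tree of $G$ and an operator called $0$. We use the following notation.

- $W$ is the sum of the absolute values of all entries of $B$.
- $\Delta$ is the largest absolute determinant of $d$ columns of $B$.
- $Z(c)=\{Bp:\|p\|_\infty\le c\}$. Every point of this zonotope has $\ell_1$-norm at most $cW$.

The plan is to show that the difference between our debts and those of any comparison schedule stays in $Z(c)$ for a suitable $c$.

**Lemma 1.** *We have $W\le5m2^\mu M$ and $\Delta\le d^\mu$. Hence $1+W\Delta\le C$.*

*Proof.* A simple path is determined by its ends and its set of non-tree edges. Indeed, the symmetric difference of two such paths is a subgraph of the tree with all degrees even, and so is empty. In the same way, there are at most $2\cdot2^\mu$ oriented simple cycles.

Each end of a path exchange is either a client or an operator with the client term omitted. Region $r$ thus offers $(N_r+m)^2$ ordered pairs of ends. At least two of these pairs give only the zero vector, which leaves room in the count for the cycles. Hence $|\mathcal U|\le2^\mu M$. Each exchange has $\ell_1$-norm at most $2m$, and $d\le M$. Therefore
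$$W=d+2\sum_{u\in\mathcal U}\|u\|_1\le5m2^\mu M.$$

Now take $d$ linearly independent columns. For each edge, at least one of $e_{ij},e_{ji}$ is among them, since otherwise the two rows of that edge sum to zero. Expand the determinant along one such column for each edge. One row per client and one row per edge remain. On these rows, every remaining column agrees with an exchange, because $e_n$ and $f_{ij}$ are exchanges.

View the edge rows as a flow on $G$. Replace the $m-1$ tree-edge rows by the rows
$$(\text{net flow into } i)-(\text{sum of the rows of the clients of } i),\qquad i\ne0.$$
This preserves the absolute determinant, because the reduced incidence matrix of a tree has determinant $\pm1$.

Consider the client rows together with the new rows. A cycle exchange vanishes on them. The head of a path exchange contributes $+1$ to its client's row if the client term is present, and otherwise to its operator's row, if that row exists. The tail contributes $-1$ in the same way. So each column has at most one $+1$ and at most one $-1$ in these rows, and they form a totally unimodular matrix. The other $\mu$ rows have entries in $\{0,\pm1\}$. Expanding along them bounds the determinant by $d^\mu$. ∎

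**Lemma 2.** *Let $a$ be a balanced solution of $Ba=x$.*

*(i) A vector $\theta$ as in Step 2 exists.*

*(ii) Every $z\in Z(c)$ can be written as $z=Bp$ with $\|p\|_\infty\le c$ and $\|p-a\|_\infty\le\Delta\|z-x\|_1$.*

*Proof.* Balanced solutions exist by compactness, since $B$ has full row rank.

(i) Gordan's theorem says that, for finitely many vectors, either some $\theta$ has positive inner product with all of them, or a nontrivial nonnegative combination of them vanishes. Apply it to the vectors $\operatorname{sign}(a_u)u$ with $a_u\ne0$. In the second case, we could decrease some $|a_u|$, increase none, and keep $Ba=x$. This contradicts balance.

(ii) Write $z=Bp^0$ with $\|p^0\|_\infty\le c$. Among the solutions of $Bp=z$ lying coordinatewise between $a$ and $p^0$, choose one that minimizes $\|p-a\|_1$.

Call a vector *conformal* if each of its nonzero entries has the same strict sign as the corresponding entry of $p-a$. No nonzero $g\in\ker B$ is conformal, since $p-\varepsilon g$ would then be a better choice for small $\varepsilon>0$. The conformal solutions of $Bg=z-x$ therefore form a bounded polyhedron, which contains $p-a$.

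Each vertex of this polyhedron is supported on linearly independent columns. Extend them to a basis $B_0$ of columns of $B$. Since $B$ is integral and contains all unit vectors, Cramer's rule bounds the entries of $B_0^{-1}$ by $\Delta$ in absolute value. So every vertex, and hence also $p-a$, has $\ell_\infty$-norm at most $\Delta\|z-x\|_1$.

Finally, suppose that $|p_u|>c$ for some $u$. Then $|a_u|>c$, and the vector $g=p^0-p\in\ker B$ has $g_u\ne0$. For small $\varepsilon>0$, the solution $a+\varepsilon g$ lies between $a$ and $p^0$. Entries of $a$ in $[-c,c]$ stay in that interval. The other entries stay outside it and do not grow in absolute value, and entry $u$ shrinks. This contradicts balance. ∎

**Lemma 3.** *Suppose that $v$ maximizes $\langle\theta,\cdot\rangle$ among the service vectors of a period, and let $v'$ be another of them. Then*
$$v'-v=\sum_{u\in\mathcal U}\lambda_uu,\qquad 0\le\lambda_u\le3N,$$
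*with $\lambda_u=0$ whenever $\langle\theta,u\rangle>0$.*

*Proof.* For each region, build a flow network with a root $o$ and two nodes $i,\hat\imath$ per operator. Call $i$ a borrower if $A_r^i>T$, and a lender otherwise. The arcs are:

- $o\to\hat\imath$ of capacity $\min(A_r^i,T)$, and an uncapacitated arc $\hat\imath\to o$ for unused slots;
- for each client $n$ of the cell, an arc $\hat\imath\to o$ of capacity $A_n$, labelled $e_n$;
- for each lender $j$, an arc $o\to j$ of capacity $T-A_r^j$;
- for each borrower $i$, an arc $i\to\hat\imath$ of capacity $A_r^i-T$;
- for each lender $j$ and neighboring borrower $i$, an uncapacitated arc $j\to i$ labelled $f_{ji}$.

By (3) and (4), the service vectors are exactly the label sums of integral circulations in these networks.

Decompose the difference of circulations for $v'$ and $v$ into unit flows on simple cycles, each agreeing in sign with the difference on every arc. The signed label of such a cycle is zero or an exchange. It is a path exchange if the cycle meets the root, and a cycle exchange otherwise.

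Adding any one of these cycles to the circulation of $v$ respects all capacities. Its label $u$ therefore satisfies $\langle\theta,u\rangle\le0$. Each action lends at most $N$ slots, so the number of cycles with nonzero label is at most $\|b-b'\|_1+\|S-S'\|_1\le3N$. ∎

The next lemma allows the debts $x$ seen by the policy to differ from the vector $y$ being compared. This freedom will absorb the channel noise.

**Lemma 4.** *Let $x(k)$ and $v(k)$ be the debts and service vectors of the policy on a sample path. Let $v'(k)$ be any service vectors for the same arrivals, and let $\omega(k)\in\mathbb R^d$ be arbitrary. Starting from $y(1)=y'(1)=0$, define*
$$y(k+1)=\big(y(k)+\omega(k)-v(k)\big)^+,\qquad y'(k+1)=\big(y'(k)+\omega(k)-v'(k)\big)^+.$$
*Then $D(K)\le C(\Gamma+3N)$, where*
$$\Gamma=\max_{k\le K+1}\big(\|x(k)-y(k)\|_1+\|y'(k)\|_1\big).$$

*Proof.* Put $z=y-y'$ and $c=\Delta\Gamma+3N$. Then $\|z(k)-x(k)\|_1\le\Gamma$ for $k\le K+1$. We show by induction that $z(k)\in Z(c)$ for these $k$. This holds for $z(1)=0$.

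Suppose it holds for some $k\le K$, and let $a,\theta$ be the policy's choices in period $k$. Lemma 2 gives $z(k)=Bp$ with $\|p\|_\infty\le c$ and $\|p-a\|_\infty\le\Delta\Gamma$. Take $\lambda$ from Lemma 3, extended by zero on the additional unit columns. For each column $u$ there are two cases.

- If $p_u>\Delta\Gamma$, then $a_u>0$. Hence $\langle\theta,u\rangle>0$ and $\lambda_u=0$.
- Otherwise, $-c\le p_u+\lambda_u\le\Delta\Gamma+3N=c$.

Thus $\tilde z=z(k)+v'(k)-v(k)=B(p+\lambda)$ lies in $Z(c)$.

For real numbers $s,t$, the difference $s^+-t^+$ lies between $0$ and $s-t$. So each coordinate of $z(k+1)$ lies between $0$ and the corresponding coordinate of $\tilde z$.

Now fix the coefficients of the exchanges in $B(p+\lambda)$. Their contribution to coordinate $\ell$ has absolute value at most $cw_\ell$. As the coefficients of the additional unit columns range over $[-c,c]$, coordinate $\ell$ ranges over the interval of radius $cw_\ell$ centered at this contribution, independently of the other coordinates. That interval contains both $0$ and $\tilde z_\ell$. Hence $z(k+1)\in Z(c)$.

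It follows that $\|x(k)\|_1\le\Gamma+cW=(1+W\Delta)\Gamma+3NW$. Lemma 1 completes the proof. ∎

**Lemma 5.** *Fix $K$ and $0<\varepsilon\le1/2$. The policy can be coupled with any clairvoyant policy, with debts $x'$ and service vectors $v'$, so that for suitable $\omega$ the processes of Lemma 4 satisfy*
$$\|x(k)-y(k)\|_1\le\varepsilon\|x(k)\|_1+\Xi,\qquad \|x'(k)-y'(k)\|_1\le\varepsilon\|x'(k)\|_1+\Xi$$
*for all $k\le K+1$. Here $\Xi$ is a random variable with*
$$\mathbb E\,\Xi\le\frac{2N}{P_{\min}}\Big(1+\frac{\ln(K+1)}{\varepsilon}\Big).$$

*Proof.* At the start of period $k$, add $\lfloor kq_n\rfloor-\lfloor(k-1)q_n\rfloor$ tokens to a first-in first-out queue for client $n$. Token $t$ has a hidden size $L_n(t)$. The sizes are independent and geometric on $\{1,2,\dots\}$ with mean $1/P_n$. The two policies have separate queues with the same sizes.

A transmission made while the queue is nonempty is an attempt on the head token $t$. It succeeds, and removes the token, exactly when it is attempt number $L_n(t)$. A transmission made while the queue is empty uses an independent coin. By memorylessness, each policy sees the correct channel law.

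Let $\omega_n(k)$ be the total size of the tokens added in period $k$, and let $\omega_{ij}(k)=-\zeta^{ij}$. Then $y_n$ is the number of attempts needed to empty the queue, and $y$ equals $x$ on the sharing coordinates.

The number $Q_n$ of queued tokens obeys the recursion for $\delta_n$, with $q_n$ replaced by the token arrivals. Over any window, these two inputs differ by less than 1. Both recursions equal a maximum of window sums, so $|Q_n-\delta_n|\le1$.

Define
$$\Xi_n=\max_{\mathcal I}\Big(\Big|\sum_{t\in\mathcal I}\big(L_n(t)-1/P_n\big)\Big|-\varepsilon|\mathcal I|/P_n\Big),$$
where $\mathcal I$ ranges over the intervals of $\{1,\dots,K\}$, including the empty one. The queued tokens form such an interval, and only the head token can be partly served. Hence
$$(1-\varepsilon)\frac{Q_n-1}{P_n}-\Xi_n\le y_n\le(1+\varepsilon)\frac{Q_n}{P_n}+\Xi_n .$$
This gives $|x_n-y_n|\le\varepsilon x_n+2/P_n+\Xi_n$, and the same holds for the primed process. Take $\Xi=\sum_n(2/P_n+\Xi_n)$.

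For a geometric variable $L$ of mean $1/P$ and for $|t|\le1/2$,
$$\mathbb E\,e^{t(PL-1)}=\frac{Pe^{-t}}{e^{-tP}-1+P}\le\frac{e^{-t}}{1-t}\le e^{t^2}.$$
Apply this with $t=\pm\varepsilon$, and sum over intervals and signs. We obtain $\mathbb E\,e^{\varepsilon P_n\Xi_n}\le(K+1)^2$. Jensen's inequality gives $\mathbb E\,\Xi_n\le2\ln(K+1)/(\varepsilon P_n)$. ∎

*Proof of Theorem 1.* For reliable channels, apply Lemma 4 with $\omega(k)=(q,-\zeta)$ and an optimal clairvoyant schedule. Then $y=x$ and $\Gamma=D^*(K)$, which gives (7).

In general, let $D'(K)$ be the peak debt of any clairvoyant policy. Lemmas 4 and 5 give
$$D(K)\le C\big(\varepsilon D(K)+(1+\varepsilon)D'(K)+2\Xi+3N\big).$$
With $\varepsilon=1/(3C)$, this implies $D(K)\le2CD'(K)+3C\Xi+\tfrac92CN$. The expectation of the last two terms is at most
$$\frac N{P_{\min}}\big(10.5\,C+18\,C^2\ln(K+1)\big)\le\frac{20\,C^2N}{P_{\min}}\ln(K+1),$$
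since $C\ge108$. Taking expectations and then the infimum over clairvoyant policies gives (6). ∎

### B. Proof of Corollary 1

For an arrival pattern $A\in\{0,1\}^N$, let $V(A)$ be the convex hull of its service vectors. By Birkhoff's ergodic theorem, each pattern almost surely has a limiting frequency $\pi(A)$, which may be random.

Take a policy that satisfies (1) and (2). The strong law for martingales with bounded increments gives $K^{-1}\sum_{k\le K}b_n(k)(I_n(k)-P_n)\to0$ almost surely. So, along a subsequence of horizons, the average service vector almost surely has coordinatewise lower limit at least $\bar v=((q_n/P_n)_n,-\zeta)$. Group the periods by pattern and use compactness. For almost every arrival sequence, we obtain vectors $v_A\in V(A)$ with $\sum_A\pi(A)v_A\ge\bar v$.

Fix such a sequence. On successive occurrences of $A$, choose actions whose average service vector tends to $v_A$. Under this deterministic schedule, the cumulative input $s(K)$ to each recursion in (5) has $s(K)/K$ converging almost surely to a nonpositive limit. Hence
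$$\max_{0\le k'\le k\le K}\big(s(k)-s(k')\big)=o(K),$$
and the left side is the peak of that debt. Bounded convergence gives $D^*(K)=o(K)$.

By (6), the online policy has $\mathbb E D(K)=o(K)$ on this sequence. Since $D(K)/K$ is uniformly bounded, the same holds after averaging over the arrivals. Finally, both $Kq_n-\sum_{k\le K}b_n(k)I_n(k)$ and $|\sum_{k\le K}F^{ij}(k)|-K\zeta^{ij}$ are at most $D(K)$. Markov's inequality gives (1) and (2). ∎

### C. Proof of Theorem 2

Define the *position* of a schedule by $X(K)=\sum_{k\le K}\big((q,0)-v(k)\big)$. Its debts are
$$x_\ell(K+1)=X_\ell(K)-\min_{0\le k\le K}X_\ell(k). \tag{8}$$
Call an action *efficient* if no action for the same arrivals schedules more packets.

**Lemma 6.** *Suppose that some schedule uses only efficient actions and that its position at time $K$ has coordinate sum zero. Suppose that a policy has $\mathbb E D(K)\le H$ on the same arrivals. Then its position satisfies $\|\mathbb EX(K)\|_1\le2H$, and its expected number of inefficient actions up to time $K$ is at most $H$.*

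*Proof.* The sharing coordinates of a position sum to zero. So $\sum_\ell X_\ell(K)$ is the number of packets sent by the efficient schedule minus the number sent by the policy. This is at least the number of inefficient actions. By (8), it is at most $\sum_\ell X_\ell(K)^+\le D(K)$. Also $\|X(K)\|_1=2\sum_\ell X_\ell(K)^+-\sum_\ell X_\ell(K)\le2D(K)$. Take expectations. ∎

**Blocks and rounds.** We build arrival sequences from *blocks* of $4N+4$ periods. Each client is owed exactly four deliveries per block. A block consists of at most four special periods, followed by *solo* periods, in which only one packet arrives in the whole network, and then empty periods. The *displacement* of a block is the change in position that it causes.

Blocks are grouped into *rounds*, whose length depends on an integer $s$. A round has a first phase followed by one of two possible endings. Every concatenation of rounds will have an efficient *reference schedule* that returns to position zero after each round and has peak debt at most $\Lambda s+O(1)$, for a constant $\Lambda$ given below. Throughout, $O(1)$ denotes a quantity that depends only on the network. A $\rho$-competitive policy therefore satisfies, on every such concatenation and at all times,
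$$\mathbb E D(K)\le H:=\rho\,(\Lambda s+O(1))+\beta. \tag{9}$$

We choose each round and its ending from the policy's *expected* position, so the arrival sequence is deterministic. By Lemma 6, along an infinite sequence of rounds the expected number of inefficient actions per round tends to zero. Replacing these actions by efficient ones therefore changes the expected displacement of a round by $o(1)$. Here $o(1)$ refers to the round number tending to infinity with $s$ fixed.

*Proof of (a).* Let $n,n'$ be distinct clients in one cell. We use three kinds of block.

- A *shortage block* has three solo periods for each of $n,n'$ and four for every other client. Its efficient displacement is $e_n+e_{n'}$.
- A *contest block* has one period in which $n$ and $n'$ have packets, every other operator in their region has one packet, and nothing else arrives. No slot can be borrowed in this period. Solo periods bring every client to four deliveries, not counting the contested slot. The efficient displacement is $-e_n$ or $-e_{n'}$, as the policy chooses.
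- A *bonus block* for $n$ has five solo periods for $n$ and four for every other client. Its efficient displacement is $-e_n$.

The first phase of a round is a shortage block and a contest block, repeated $2s$ times. The ending consists of $2s$ bonus blocks, all for $n$ or all for $n'$. The reference schedule gives every contested slot to the client that gets no bonus. By (8), we may take $\Lambda=2$.

Let $X$ be the expected position before a round. Suppose that two clients of one cell satisfy $|X_n-X_{n'}|\le s$, and play the round for them. Put $u=e_n-e_{n'}$. After inefficient actions are replaced, the two endings lead to $X+tu+su$ and $X+tu-su$. The number $t$ is the same for both because the policy is online. The mean of the two squared Euclidean norms is
$$\|X+tu\|_2^2+2s^2\ge\|X\|_2^2-\tfrac12(X_n-X_{n'})^2+2s^2\ge\|X\|_2^2+\tfrac32s^2 .$$
Choose the ending with the larger norm.

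If this could go on forever, $\|X\|_2^2$ would gain at least $\frac32s^2-o(1)$ per round, contradicting $\|X\|_1\le2H$. So at some point the coordinates within each cell are pairwise more than $s$ apart. Pair the largest with the smallest, the second largest with the second smallest, and so on. This gives
$$2H\ge\|X\|_1\ge s\sum_{r,i}\big\lfloor(N_r^i)^2/4\big\rfloor .$$
Substitute (9) and let $s\to\infty$. ∎

*Proof of (b).* We first construct a family of linear functionals that an efficient policy cannot change during a first phase. We then use them to force a potential to grow.

*Step 1: Hops.* Give every operator two auxiliary clients. In a *loan period* $j\to i$ along an edge, $j$ has no packet, both auxiliary clients of $i$ have packets, and one auxiliary client of every other operator has a packet. The only efficient action lends the slot of $j$ to $i$. Adding solo periods until every client has four deliveries gives a *loan block*, with efficient displacement $-f_{ji}$.

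A *node* is a pair of non-auxiliary clients of one operator. A *hop* is a path $i'\to j\to i$ with $i\ne i'$, together with a node at $i'$ and a node at $i$. Let $n'$ and $n$ be the second clients of these nodes. The *direction* of the hop is
$$u=e_n-e_{n'}+f_{i'j}+f_{ji}.$$

In a *choice period* for the hop, the four clients of the two nodes have packets, $j$ has none, and every operator other than $i,i',j$ has one auxiliary packet. An efficient action lends the slot of $j$ to $i$ or to $i'$.

A *choice block* has two choice periods and the loan periods $i\to j$ and $i'\to j$. Its nominal schedule lends the slot of $j$ once to each side, and serves the first client of the node that is left short. Add solo periods so that this schedule serves every client four times. Its displacement is then zero. Lending twice to the same side instead gives displacement $u$ or $-u$.

Every efficient displacement of a choice block lies in the span of $u$ and the differences between the two clients of a node. It is therefore orthogonal to any $\theta$ that is constant on each node and satisfies $\langle\theta,u\rangle=0$.

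*Step 2: Links and rings.* Orient each non-tree edge $\gamma$. Walk from operator $0$ along the tree to $\gamma$, cross it, and return along the tree. Do this twice, so that the walk has even length. Cut it into pieces of two steps, and discard pieces of the form $i\to j\to i$. At most $2m$ pieces remain, and we call this sequence a *link* of type $\gamma$. Its total flow $\varphi(\gamma)$ is twice the flow around the fundamental cycle of $\gamma$, so $\|\varphi(\gamma)\|_1\le4m$.

A *ring* is a cyclic concatenation of links and reversed links, with a separate node at the start of every piece. Each piece then becomes a hop. The client terms cancel around the ring, so the hop directions sum to the signed sum of the vectors $\varphi(\gamma)$.

Given prices $\pi(\gamma)$ for the non-tree edges, set $\theta_{ji}=\pi(\gamma)/2$ for $\gamma=(j\to i)$, and set all other sharing coordinates of $\theta$ to zero. Then $\langle\theta,\varphi(\gamma)\rangle=\pi(\gamma)$.

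Suppose that the signed prices around a ring sum to zero. Give both clients of each node the weight $-\langle\theta,f\rangle$, where $f$ is the flow accumulated from the start of the ring up to that node. Then $\theta$ is orthogonal to every hop direction of the ring. Within a link, the price accumulated at a given node is a fixed fraction ($0$, $\frac12$ or $1$) of the price of the link.

*Step 3: A family of functionals.* Put $J=h^\nu$. Since $3\nu+2\le\mu$, we can choose distinct non-tree edges $\gamma_0,\dots,\gamma_{2\nu}$ and $\gamma'_0,\dots,\gamma'_\nu$. For $\alpha\in\{0,\dots,J-1\}$, assign the prices
$$\pi(\gamma_t)=h^t,\qquad\pi(\gamma'_t)=\alpha h^t,$$
and price any other non-tree edge at zero. We use the following rings, each of total price zero.

- *Fixed rings.* For $1\le t\le2\nu$, take $h$ links of type $\gamma_{t-1}$ followed by one reversed link of type $\gamma_t$. Do the same with $\gamma'_{t-1},\gamma'_t$ for $1\le t\le\nu$. Each of these rings has its own nodes, which do not depend on $\alpha$.
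- *The variable ring.* Write $\alpha=\sum_{t<\nu}\alpha_th^t$ in base $h$. Take $\alpha_0$ links of type $\gamma_0$, then $\alpha_1$ links of type $\gamma_1$, and so on. Finish with one reversed link of type $\gamma'_0$.

For the variable ring, reserve one set of nodes for the final link. For each $0\le t<\nu$ and $1\le c\le h-1$, reserve two sets of nodes for the $c$th link of type $\gamma_t$. The parity of $\lfloor\alpha/h^t\rfloor$ decides which of the two is used.

Nodes are thus needed for $3\nu(h+1)+2\nu(h-1)+1\le6\nu h$ links. This takes at most $24m\nu h+2m\le25m\nu h\le N$ clients, including the auxiliary ones. Any remaining clients appear only in solo periods. Clients outside nodes get weight zero.

Whenever a reserved node is used in a link of type $\gamma_t$, its weight is a constant minus $(\alpha\bmod h^t)$. If $\alpha$ and $\alpha'$ both use this node, then either $\lfloor\alpha/h^t\rfloor=\lfloor\alpha'/h^t\rfloor$ or $|\alpha-\alpha'|>h^t$. In both cases the two weights differ by at most $|\alpha-\alpha'|$. The weights in the final link are also 1-Lipschitz in $\alpha$. Extend the weight of every reserved node to a 1-Lipschitz function of all $\alpha$, by linear interpolation and constant extension.

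This defines vectors $\theta_\alpha\in\mathbb R^d$. Each is constant on nodes and orthogonal to all hop directions of the rings for $\alpha$. Outside the reserved nodes, its coordinates are affine in $\alpha$, with slopes of absolute value at most $J$. Hence
$$\|\theta_{\alpha+1}-\theta_\alpha\|_\infty\le J,\qquad\|\theta_{\alpha+1}-2\theta_\alpha+\theta_{\alpha-1}\|_\infty\le2. \tag{10}$$

*Step 4: Rounds.* Put $\tau_\alpha=J\varphi(\gamma'_\nu)-\alpha\varphi(\gamma_{2\nu})$. Then
$$\langle\theta_{\alpha'},\tau_\alpha\rangle=J^2(\alpha'-\alpha). \tag{11}$$
Work modulo integer combinations of the hop directions of the rings for $\alpha$. The fixed rings give $\varphi(\gamma_t)\equiv h^t\varphi(\gamma_0)$ and $\varphi(\gamma'_t)\equiv h^t\varphi(\gamma'_0)$. The variable ring then gives $\varphi(\gamma'_0)\equiv\alpha\varphi(\gamma_0)$. Therefore $\tau_\alpha\equiv0$.

So there is a finite list of choice blocks from these rings on which an efficient schedule can achieve either of the displacements $\pm\tau_\alpha$. The first phase of round $\alpha$ repeats this list $s$ times.

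The vector $\tau_\alpha$ is also an integer combination of the vectors $f_{ji}$. For each sign, fix a list of loan blocks with efficient displacement $\pm\tau_\alpha$. An ending repeats one of these two lists $s$ times. The reference schedule takes the opposite displacement in the first phase.

The reference position stays within $O(1)$ of the segment $[-s\tau_\alpha,s\tau_\alpha]$. In every round, its $\ell$th coordinate therefore has absolute value at most
$$sJ\big(|\varphi(\gamma'_\nu)_\ell|+|\varphi(\gamma_{2\nu})_\ell|\big)+O(1).$$
By (8), we may take $\Lambda=16mJ$. The reference position has coordinate sum zero both after the first phase and after the round, so Lemma 6 applies at both times.

*Step 5: The potential.* Suppose, for a contradiction, that $H<sJ(J-2)/4$. Define
$$\Phi(X)=\max_{0\le\alpha\le J-1}\Big[\langle\theta_\alpha,X\rangle-\frac{sJ^2}2\Big(\alpha-\frac{J-1}2\Big)^2\Big],$$
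where $\alpha$ ranges over integers. Let $X$ be the expected position before a round, and let $\alpha$ attain the maximum.

Moving from either endpoint of the range to its neighbor reduces the quadratic penalty by $sJ^2(J-2)/2$. By (10) and Lemma 6, it changes the linear term by at most $2HJ$, which is smaller. Hence $0<\alpha<J-1$.

Play the first phase of round $\alpha$, and let $X'$ be the resulting expected position. By Steps 1 and 3, $\langle\theta_\alpha,X'\rangle=\langle\theta_\alpha,X\rangle+o(1)$. Bound $\Phi(X'+s\tau_\alpha)$ from below using the index $\alpha+1$, and $\Phi(X'-s\tau_\alpha)$ using $\alpha-1$. With (10), (11) and $\|X'\|_1\le2H$, this gives
$$\frac{\Phi(X'+s\tau_\alpha)+\Phi(X'-s\tau_\alpha)}2\ge\Phi(X)-2H+sJ^2-\frac{sJ^2}2-o(1)\ge\Phi(X)+sJ-o(1).$$

Choose the ending with the larger value. Since $\Phi$ is Lipschitz, it gains at least $sJ-o(1)$ in every round. This is impossible, because $\|X\|_1\le2H$ after every round.

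Thus $H\ge sJ(J-2)/4$. Substituting (9) with $\Lambda=16mJ$ and letting $s\to\infty$ gives $\rho\ge(J-2)/(64m)$. ∎
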